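\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\w}{\omega}
\newcommand{\sd}{\succsim^{sd}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Characterizing fair trading mechanisms by their outcomes,\\ with finite-market incentive bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equal balanced trading mechanism of Yu and Zhang, which exchanges fractional endowments under strict preferences. In every economy, its outcome is the only allocation that admits no objection financed by equal contributions from the owners of each object, each up to her endowment. This replaces their characterization across economies by one axiom on one allocation, and answers a question they left open. We also prove a quantitative counterpart, with a constant that depends only on the number $m$ of objects. It implies that an agent cannot obtain a stochastically dominating assignment by misreporting if $2^m$ truthful agents share her endowments and preferences. For $m\ge5$, $2^{m-5}-1$ such agents may be too few. Finally, we characterize their priority trading mechanism under weak priorities, both within a single economy and, when quotas may be fractional, by two axioms.
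\end{abstract}

\noindent\textbf{Keywords}: market design; fractional endowments; weak priorities; fairness; incentives

\noindent\textbf{JEL Classification}: C71, C78, D71

\section{Introduction}

A market designer who recommends a mechanism should be able to say why its outcome is the right one. In the housing market of \citet{SS}, the top trading cycle mechanism (TTC) has such a justification: it finds the only allocation in the strong core \citep{RP}. The justification is lost when objects are co-owned. The strong core may then be empty, and every allocation in the weak core may create envy between agents with equal endowments \citep{YZcore}.

\citet{YZ} extend TTC to this \textit{fractional endowment exchange} (FEE) model by describing each round of trade with linear equations. They recommend one mechanism, Equal-BTM, denoted by $\psi^E$. Their Proposition 6 characterizes it by sd-efficiency and an invariance axiom that links economies with different endowments. Their Proposition 7 shows that it is asymptotically strategy-proof, without a rate. They close by asking for a fairness property of outcomes that characterizes $\psi^E$, and for a characterization of its counterpart under weak priorities, the priority trading mechanism (PTM). This paper answers both questions and strengthens both propositions for $\psi^E$. Preferences are strict throughout.

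Our main result concerns one allocation in one economy. Put a cap on each object, and let every owner contribute her endowment up to the cap. Suppose the pool can be redistributed so that each agent gets something at least as good as the best part of her assignment of the same size, and someone gets something better. We call this an objection. Exactly one allocation admits no objection, and it is the outcome of $\psi^E$ (Proposition \ref{p:core}). No other axiom is needed.

The proof compares two arbitrary trading processes, and the comparison is quantitative. With $m$ objects, suppose that all endowments are traded through equal contributions, but that a total amount $\eps$ goes to agents who would have preferred another remaining object. Then the result is within $(2^m-1)\eps$ of the outcome of $\psi^E$, whatever the number of agents or trading steps (Proposition \ref{p:stable}). We also show that the invariance axiom of Yu and Zhang can be weakened to the requirement that certain expansions of endowments hurt nobody (Proposition \ref{p:mono}).

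The quantitative bound yields exact incentives in finite markets. Call two agents twins if they have the same endowments and preferences. An agent with $2^m$ truthful twins cannot strongly manipulate $\psi^E$. For given cardinal utilities, no coalition can profit from misreporting if each member has enough truthful twins relative to the size of the coalition (Proposition \ref{p:ic}). The exponential dependence is necessary: for $m\ge5$, the least number of truthful twins that always rules out strong manipulation lies between $2^{m-5}$ and $2^m$ (Proposition \ref{p:lower}).

We then turn to weak priorities. PTM selects the only allocation that admits no objection of an analogous, sequential kind. It inherits the bounds above, with a constant that also depends on the number of priority types (Proposition \ref{p:ptm}). If quotas may be fractional, PTM is the only sd-efficient mechanism that guarantees agents their priority shares of certain additions to supply (Proposition \ref{p:ptmaxiom}).

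Section \ref{s:model} recalls the FEE model and Section \ref{s:method} develops the method. Sections \ref{s:fee} and \ref{s:priority} apply it to endowments and to priorities. Section \ref{s:end} states what remains open. Proofs are in the appendix.

\paragraph{Related literature}
The closest work is \citet{YZ}. The models and mechanisms are theirs, as is the idea of characterizing a mechanism by growing an economy along its own steps, which we use in Propositions \ref{p:mono} and \ref{p:ptmaxiom}. Proposition \ref{p:core} extends the theorem of \citet{RP}. The idea that an objection must itself obey the fairness norm goes back to \citet{DR}. In house allocation, $\psi^E$ is the probabilistic serial mechanism (PS) of \citet{BM}. Its outcome is characterized by \citet{H} and \citet{B}, whose comparisons of cumulative shares are close in spirit to ours. We claim no novelty for that special case.

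Under strict priorities, TTC is characterized axiomatically by \citet{Dur}, through competitive equilibria by \citet{DM}, and through cutoffs by \citet{LL}. The last paper also shows that the outcome does not depend on the order of trades, as is true of the cycle popping of \citet{PW}. Our Lemma \ref{l:compare} is a quantitative form of this principle that allows one of the two processes to make mistakes.

In the FEE model, individual rationality and sd-efficiency are incompatible with weak strategy-proofness \citep{AS,Aziz}, so positive results need a restriction. \citet{AB} derive approximate incentives in large markets from envy-freeness. \citet{KM} prove exact incentives for PS, for given utilities, when objects have many copies. \citet{N} sharpens their threshold and treats constrained supply. Like these two papers, we weigh the gain from changing one's opportunities against the loss from using them badly. Their models have no private endowments, and their results hold against arbitrary reports of the others. Ours allow arbitrary endowments but require truthful twins.

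\section{The fractional endowment exchange model}\label{s:model}

An economy $\Gamma=(I,O,\succ_I,\w)$ has a finite set $I$ of agents and a set $O$ of $m$ objects. Agent $i$ has a strict preference $\succ_i$ over $O$ and owns the amount $\w_{i,o}\ge0$ of object $o$, with $\sum_o\w_{i,o}\le1$. The quota $q_o=\sum_i\w_{i,o}$ may be fractional or zero.

\paragraph{Allocation}
An \textbf{assignment} is a vector $p_i\in\mathbb R_+^O$ of size $|p_i|=\sum_op_{i,o}\le1$. Let $F_i(p_i,o)=\sum_{o'\succsim_io}p_{i,o'}$. We write $p_i\sd_ip'_i$ if $F_i(p_i,o)\ge F_i(p'_i,o)$ for all $o$, and $p_i\succ^{sd}_ip'_i$ if moreover $p_i\ne p'_i$. The \textbf{upper part} $p_i[x]$ is defined by
\[
F_i(p_i[x],o)=\min\{x,F_i(p_i,o)\}\quad\text{for all }o.
\]
It consists of the best $x$ units of $p_i$, and equals $p_i$ if $x\ge|p_i|$. Note that $p_i\sd_ir_i$ implies $p_i[|r_i|]\sd_ir_i$.

An \textbf{allocation} is a nonnegative matrix with the same row and column sums as $\w$. It is \textbf{individually rational} (IR) if $p_i\sd_i\w_i$ for all $i$. It is \textbf{sd-efficient} if no other allocation $p'$ has $p'_i\sd_ip_i$ for all $i$. The distance between allocations is
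\[
D(p,p')=\sum_{i\in I}\ \max_{U\subseteq O}\Big|\sum_{o\in U}(p_{i,o}-p'_{i,o})\Big|.
\]

\paragraph{Mechanism}
A mechanism selects an allocation for each economy. An agent \textbf{strongly manipulates} it if some misreport gives her an assignment that is $\succ_i^{sd}$ her truthful one.

The mechanism $\psi^E$ proceeds in steps. At each step, the remaining owners of an object supply equal amounts of it. Each agent receives her favorite remaining object in the total amount that she supplies, and each object is handed out in the amount supplied. The step uses the largest amounts that satisfy these equations and the residual endowments. \citet[Lemma 1 and Proposition 1]{YZ} show that this is well defined, exhausts all endowments in finitely many steps, and yields an IR and sd-efficient allocation. The \textbf{run} of the mechanism is the sequence $0=p^0\le p^1\le\dots\le p^K$, where $p^d$ records what has been received by the end of step $d$.

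\begin{example}[\citealp{YZ}, Example 3]\label{ex}
Agent 1 owns one unit of $a$, agents 2 and 3 each own one unit of $b$, and agent 4 owns one unit of $c$. Their rankings are $cab$, $abc$, $cba$ and $bca$. For $x\in[0,1]$, let
\[
p_1=xc+(1-x)a,\quad p_2=xa+(1-x)b,\quad p_3=(1-x)c+xb,\quad p_4=b.
\]
All these allocations are IR and sd-efficient, and satisfy Yu and Zhang's strongest fairness axiom, ordinal fairness. Only $x=1/2$ is the outcome of $\psi^E$.
\end{example}

\section{Formal definition of the method}\label{s:method}

\paragraph{Trading plans}
For caps $\gamma\in\mathbb R_+^O$, let $\w\wedge\gamma$ be the matrix with entries $\min\{\w_{i,o},\gamma_o\}$. A \textbf{capped allocation} is an allocation of the economy $(I,O,\succ_I,\w\wedge\gamma)$ for some $\gamma$.

A \textbf{plan} is a sequence $0=r^0\le r^1\le\dots\le r^K$ of capped allocations. We normalize $\gamma_o\le\max_i\w_{i,o}$. Column sums then determine the caps, so the caps increase along a plan. The plan is \textbf{complete} if $r^K$ is an allocation of $\Gamma$. Object $o$ \textbf{remains} at stage $d$ if $\sum_ir^{d-1}_{i,o}<q_o$. The \textbf{error} of the plan is the total amount, over all $i$ and $d$, of the objects in $r^d_i-r_i^{d-1}$ other than $i$'s favorite among those remaining at stage $d$.

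A step of $\psi^E$ raises each cap by the amount that each remaining owner supplies. Hence the run of $\psi^E$ is a complete plan with no error. For the same reason, any plan can be completed without further error by running $\psi^E$ on the residual endowments. We call this its \textbf{truthful completion}.

\paragraph{Share markets}
To treat endowments and priorities together, we compare plans in a more abstract setting. A \textbf{share market} has a finite set $V$ of nodes. Each node $c$ has a set $X_c$ of shares, which is a finite disjoint union of bounded intervals. Let $X$ be the disjoint union of these sets and let $\lambda$ denote length. Each share $x$ has a strict ranking $\succ_x$ of $V$. Each $X_c$ has a family of \textbf{initial segments}: subsets that are totally ordered by inclusion and include $\emptyset$ and $X_c$. All sets and maps below are measurable. A \textbf{cut} is a set $A\subseteq X$ such that every $A\cap X_c$ is an initial segment.

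A \textbf{schedule} is a map $\mu:X\to V$ together with cuts $\emptyset=A_0\subseteq\dots\subseteq A_K=X$ such that
\begin{equation}\label{balance}
\lambda\big(A_d\cap\mu^{-1}(c)\big)=\lambda(A_d\cap X_c)\quad\text{for all }d\text{ and }c.
\end{equation}
Node $c$ is \textbf{open} to a share $x\in A_d\setminus A_{d-1}$ if $X_c\not\subseteq A_{d-1}$. The share \textbf{errs} if it prefers an open node to $\mu(x)$.

\begin{lemma}\label{l:compare}
Consider two schedules of a share market, with maps $\mu$ and $\nu$. Suppose no share errs in the first. Let $E$ be the set of shares $x$ that err in the second and satisfy $\mu(x)\succ_x\nu(x)$. Then
\[
\lambda\{x:\mu(x)\ne\nu(x)\}\le\big(2^{|V|}-1\big)\lambda(E).
\]
\end{lemma}

The two schedules may exhaust the nodes in different orders, and their cuts may be far apart. The proof therefore does not follow them through time. It intersects the two cuts at which a given node is exhausted, and counts supply and demand in the intersection.

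\section{Equal-BTM in fractional endowment exchange}\label{s:fee}

\subsection{Characterization by outcome fairness}

In the definition of the core, a coalition contributes everything while its co-owners contribute nothing. We instead require an objection to call on all owners of an object equally, as far as their endowments allow. An agent who contributes only part of her endowment compares the proposal with the best part of her assignment.

\begin{definition}
A capped allocation $r$ is an \textbf{objection} to an allocation $p$ if $r_i\sd_ip_i[|r_i|]$ for all $i$, and the relation is strict for some $i$. An allocation is \textbf{equal-contribution fair} if there is no objection to it.
\end{definition}

\begin{proposition}\label{p:core}
In every FEE economy $\Gamma$, an allocation is equal-contribution fair if and only if it is $\psi^E(\Gamma)$.
\end{proposition}

The definition refers to no algorithm and no order of trades. With caps that do not bind, an objection is an sd-improvement. In a housing market, objections with caps in $\{0,1\}$ are the blocks that define the strong core.

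In Example \ref{ex}, take the caps $(\gamma_a,\gamma_b,\gamma_c)=(1/2,1/2,1)$. The pool can give $c/2$ to agent 1, $a/2$ to agent 2, $c/2$ to agent 3, and $b$ to agent 4. Everyone receives only her favorite object, so this is an objection unless $x=1/2$.

\subsection{Stability}

\begin{proposition}\label{p:stable}
If a complete plan in an FEE economy $\Gamma$ with $m$ objects has error $\eps$ and ends at $p$, then $D(p,\psi^E(\Gamma))\le(2^m-1)\eps$.
\end{proposition}

In particular, all complete plans with no error end at $\psi^E(\Gamma)$. Also, the run under any reported preferences is a complete plan of the true economy. So if the agents in $S$ change their reports, the allocation moves by at most $(2^m-1)\sum_{i\in S}|\w_i|$.

\subsection{Characterization by endowment expansion}

\begin{definition}\label{d:mono}
A mechanism $\psi$ satisfies \textbf{endowment-expansion monotonicity} if $\psi_i(\Gamma')\sd_i\psi_i(\Gamma)$ for all $i$ whenever $\Gamma'$ differs from $\Gamma$ only in having endowments $\w'\ge\w$ such that
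\begin{enumerate}
\item[(1)] $\w'_{i,o}>\w_{i,o}$ implies $\w_{i,o}=\max_j\w_{j,o}$;
\item[(2)] if the quota of $o$ increases and $\psi_{j,o'}(\Gamma)>0$, then $o'\succsim_jo$.
\end{enumerate}
\end{definition}

Conditions (1) and (2) are those of Yu and Zhang. Their axiom requires $\psi_i(\Gamma)$ to be exactly an upper part of $\psi_i(\Gamma')$, and so implies ours.

\begin{proposition}\label{p:mono}
In the FEE model, $\psi^E$ is the only mechanism that satisfies sd-efficiency and endowment-expansion monotonicity.
\end{proposition}

\subsection{Exact incentives in finite economies}

A \textbf{twin} of $i$ is another agent with the same endowments and the same true preference.

\begin{proposition}\label{p:ic}
Let $C=2^m-1$. Suppose the agents in a nonempty set $S$ misreport, all others report truthfully, and each member of $S$ has at least $k\ge1$ twins outside $S$. Let $p'$ be the resulting outcome of $\psi^E$, and let $p$ be the truthful outcome.
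\begin{enumerate}
\item[(1)] For all $i\in S$ and $o\in O$, $F_i(p'_i,o)\le F_i(p_i,o)+C|S|/k$.
\item[(2)] Suppose each $i\in S$ has utilities $u_i\in[0,1]^O$ with $u_{i,o}-u_{i,o'}\ge g>0$ whenever $o\succ_io'$. If $k>C|S|/g$, then either $p'=p$, or $u_i\cdot p'_i<u_i\cdot p_i$ for some $i\in S$.
\item[(3)] Suppose $S=\{i\}$ and $k>C$. Then either $p'=p$, or there is an object $c$ such that $p'_{i,c}<p_{i,c}$ and $p'_{i,o}=p_{i,o}$ for all $o\succ_ic$. In particular, $i$ cannot strongly manipulate $\psi^E$.
\end{enumerate}
\end{proposition}

Yu and Zhang consider sequences of economies of size proportional to $n$, with fixed objects and endowment types, in which every combination of an endowment type and a preference has a positive limiting frequency. There $k$ grows linearly in $n$, so (1) gives the rate $O(1/n)$. By (3), strong manipulation is impossible for all large $n$. By (2), for a fixed gap $g$ and large $n$, truth-telling is an exact equilibrium, even against coalitions containing a small constant fraction of the agents. Our bounds do not require every preference to be present.

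\begin{proposition}\label{p:lower}
Let $m\ge5$.
\begin{enumerate}
\item[(1)] There is an economy with $m$ objects in which an agent with $2^{m-5}-1$ truthful twins strongly manipulates $\psi^E$. The economy can be chosen so that arbitrarily many further agents have her endowments but a different preference.
\item[(2)] Proposition \ref{p:stable} is false for every constant smaller than $2^{m-3}-2$.
\end{enumerate}
\end{proposition}

In this economy, the manipulator takes a little of a decoy object whose owner wants her endowment. This gives the owners of her endowment a head start over a rival group. Each further object nearly doubles the head start.

Propositions \ref{p:core}, \ref{p:stable} and \ref{p:ic} also hold for Yu and Zhang's Proportional-BTM, in which owners supply an object in proportion to their holdings. One replaces $\w\wedge\gamma$ by $(\gamma_o\w_{i,o})_{i,o}$ with $\gamma\in[0,1]^O$. The proofs are unchanged, since these contributions are again nested and equal for twins.

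\section{Priority-based allocation model}\label{s:priority}

Now there are no endowments. Each object $o$ has a quota $q_o\ge0$ and a weak priority order over agents. An allocation is a nonnegative matrix with row sums at most one and column sums at most the quotas. Agent $i$ is \textbf{satisfied} at $r$ if $|r_i|=1$. Let $I_o(r)$ be the set of unsatisfied agents with the highest priority for $o$. Two agents have the same \textbf{priority type} if they are tied at every object. Let $T$ be the number of priority types.

A \textbf{priority plan} is a sequence $0=r^0\le\dots\le r^K$ of allocations such that, with $x^d_o=\sum_i(r^d_{i,o}-r^{d-1}_{i,o})$,
\begin{equation}\label{credit}
|r^d_i|-|r^{d-1}_i|=\sum_{o:\,i\in I_o(r^{d-1})}\frac{x^d_o}{|I_o(r^{d-1})|}\quad\text{for all }i\text{ and }d.
\end{equation}
Thus whatever is handed out of $o$ is \textbf{credited} equally to the agents in $I_o(r^{d-1})$, and each agent receives as much as she is credited. The plan is complete if $r^K$ satisfies all agents or exhausts all objects. Its error is defined as before.

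At each step of PTM, agents receive only their favorite remaining objects, in the largest amounts allowed by \eqref{credit}, the quotas and the unit demands. Each step satisfies an agent or exhausts an object \citep[Sections 3 and 5]{YZ}. The definition does not need integer quotas. The run of PTM is a complete priority plan with no error, and the same steps give any priority plan a truthful completion.

Who holds the right to an object depends on who has already been satisfied. An objection must therefore have several stages, and we require that nobody would regret stopping at any of them.

\begin{definition}
A priority plan is an \textbf{objection} to $p$ if $r^d_i\sd_ip_i[|r^d_i|]$ for all $i$ and $d$, and the relation is strict at least once.
\end{definition}

\begin{proposition}\label{p:ptm}
Consider any priority economy, and let $C=2^{2m+T}-1$.
\begin{enumerate}
\item[(1)] The outcome of PTM is the only allocation to which there is no objection.
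\item[(2)] A complete priority plan with error $\eps$ ends within distance $C\eps$ of that outcome.
\item[(3)] Proposition \ref{p:ic} holds for PTM with this $C$, where twins have the same priority type and the same true preference.
\end{enumerate}
\end{proposition}

We next give a characterization parallel to Proposition \ref{p:mono}. Fix agents, objects, preferences and priorities, and let $\psi(q)$ be the allocation selected at quotas $q$. Let $q$ range over $\mathbb R_+^O$, or over a box $\{q:0\le q\le\bar q\}$.

\begin{definition}
Given $q\le q'$ and $p=\psi(q)$, let $s_{i,o}=(q'_o-q_o)/|I_o(p)|$ if $i\in I_o(p)$, and $s_{i,o}=0$ otherwise. The mechanism satisfies the \textbf{priority-share lower bound} if $\psi_i(q')\sd_ip_i+s_i$ for all $i$ whenever
\begin{enumerate}
\item[(1)] $q'_o>q_o$ and $p_{j,o'}>0$ imply $o'\succsim_jo$;
\item[(2)] $|p_j|+|s_j|\le1$ for all $j$.
\end{enumerate}
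\end{definition}

In words, suppose supply is added that nobody prefers to anything she holds. Then each agent should do at least as well as by keeping her assignment and taking her priority share of the addition, provided these shares fit within unit demands.

\begin{proposition}\label{p:ptmaxiom}
On either domain of quotas, PTM is the only mechanism that satisfies sd-efficiency and the priority-share lower bound.
\end{proposition}

\paragraph{House allocation with existing tenants}
Here each tenant has the highest priority for her own house, and all other comparisons are ties. \citet[Proposition 9]{YZ} show that PTM then coincides with their eating-trading mechanism. Proposition \ref{p:ptm}(1) thus gives the following.

\begin{corollary}
In every economy with existing tenants, the outcome of the eating-trading mechanism is the only allocation to which no priority plan is an objection.
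\end{corollary}

\section{Concluding remarks}\label{s:end}

Our bounds for $\psi^E$ are sharp only up to constant factors, and we have no matching lower bound for PTM. Yu and Zhang state asymptotic strategy-proofness for all continuous regular balanced trading mechanisms. Our incentive results cover the two examples they name, Equal-BTM and Proportional-BTM, and we make no claim about the others. Finally, Lemma \ref{l:compare} uses strict preferences. It would be useful to know whether equal-contribution fairness determines welfare when agents may be indifferent.

\appendix
\section{Proofs}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{l:compare}}]
Let $(A_d)$ and $(B_d)$ be the cuts of the two schedules. Put
\[
\sigma(c)=\min\{d:X_c\subseteq A_d\},\qquad \tau(c)=\min\{d:X_c\subseteq B_d\}.
\]
By \eqref{balance}, $A_{\sigma(c)}\cap\mu^{-1}(c)$ and $\mu^{-1}(c)$ both have length $\lambda(X_c)$. So $\mu^{-1}(c)\subseteq A_{\sigma(c)}$ up to a null set. Likewise $\nu^{-1}(c)\subseteq B_{\tau(c)}$ up to a null set. Define
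\[
Z=\{\mu\ne\nu\},\qquad Y_c=\{\mu=\nu=c\},\qquad \delta_c=\lambda(X_c)-\lambda(Y_c).
\]
Then $\lambda(Z)=\sum_c\delta_c$, and each $\delta_c\ge0$.

Fix a node $a$. Let $A=A_{\sigma(a)}$, $B=B_{\tau(a)}$ and $W=A\cap B$. Put
\[
e_c=\lambda(W\cap X_c)-\lambda(W\cap Y_c),\qquad\text{so that}\qquad\sum_ce_c=\lambda(W\cap Z).
\]
Initial segments are nested, so $W\cap X_c$ equals $B\cap X_c$ or $A\cap X_c$. In the first case, \eqref{balance} gives $\lambda(W\cap X_c)=\lambda(B\cap\nu^{-1}(c))\ge\lambda(W\cap\nu^{-1}(c))$, and hence
\begin{equation}\label{enu}
e_c\ge\lambda\big(W\cap Z\cap\nu^{-1}(c)\big).
\end{equation}
In the second case, symmetrically,
\begin{equation}\label{emu}
e_c\ge\lambda\big(W\cap Z\cap\mu^{-1}(c)\big).
\end{equation}
In particular, $e_c\ge0$ for all $c$.

Let $P=\{c:\sigma(c)<\sigma(a)\}$ and $Q=\{c:\tau(c)<\tau(a)\}$. For $c\in P$ we have $X_c\subseteq A$, so \eqref{enu} holds. For $c\in Q$, \eqref{emu} holds. For $c\in(P\cap Q)\cup\{a\}$, both $X_c$ and $Y_c$ lie in $W$ up to a null set, so $e_c=\delta_c$.

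Take $x\in(W\cap Z)\setminus E$. If $\nu(x)\succ_x\mu(x)$, then $\nu(x)$ is not open to $x$ in the first schedule. Since $x\in A$, this gives $\nu(x)\in P$. Otherwise $\mu(x)\succ_x\nu(x)$, and $x$ does not err in the second schedule because $x\notin E$. Since $x\in B$, this gives $\mu(x)\in Q$. Therefore
\[
e_a+\sum_{c\in P\cup Q}e_c\ \le\ \lambda(W\cap Z)\ \le\ \lambda(E)+\sum_{c\in P}e_c+\sum_{c\in Q}e_c.
\]
Cancelling common terms yields
\[
\delta_a\le\lambda(E)+\sum_{c\in P\cap Q}\delta_c.
\]
List the nodes in nondecreasing order of $\sigma$. Every node of $P$ precedes $a$. By induction, the $j$th node has $\delta\le2^{j-1}\lambda(E)$. Summing over $j$ proves the lemma.
\end{proof}

The next lemma gives the uniqueness half of each characterization.

\begin{lemma}\label{l:greedy}
Let $p^0,\dots,p^K$ be the run of $\psi^E$ or of PTM. Let $p$ be a matrix of assignments whose column sums are at most the quotas. Suppose that, for some $d$, $p_i\sd_ip^d_i$ for all $i$. Then $p_i[|p^h_i|]=p^h_i$ for all $i$ and all $h\le d$. If $d<K$, then also $p^{d+1}_i\sd_ip_i[|p^{d+1}_i|]$ for all $i$.
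\end{lemma}

\begin{proof}
The equality is trivial for $h=0$. Suppose it holds for some $h<K$. Then $p\ge p^h$, so $p-p^h$ contains only objects remaining at step $h+1$. Hence $p_i[|p^{h+1}_i|]-p^h_i$ consists of such objects, and its size is at most $|p^{h+1}_i|-|p^h_i|$. At step $h+1$, agent $i$ receives this last amount of her favorite remaining object. Thus $p^{h+1}_i\sd_ip_i[|p^{h+1}_i|]$. If $h+1\le d$, then $p_i\sd_ip^d_i\sd_ip^{h+1}_i$ gives the reverse relation, and so the equality for $h+1$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{p:stable}}]
Form a share market with $V=O$ and $X_o=\{(i,o,t):i\in I,\ 0<t\le\w_{i,o}\}$. The initial segments are the sets $\{t\le\gamma_o\}$. Share $(i,o,t)$ belongs to $i$ and has the ranking $\succ_i$.

A complete plan with caps $\gamma^d$ defines cuts $A_d=\{(i,o,t):t\le\gamma^d_o\}$. Agent $i$'s shares in $A_d\setminus A_{d-1}$ have length $|r^d_i|-|r^{d-1}_i|$. Divide them in any way among the objects, in the amounts $r^d_i-r^{d-1}_i$. Equation \eqref{balance} holds because $r^d$ is an allocation of $\w\wedge\gamma^d$. The open nodes are the remaining objects, so the length of the erring shares is the error of the plan.

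Let $\mu$ come from the run of $\psi^E$ and $\nu$ from the given plan. Agent $i$'s term in $D$ is at most the length of her shares on which $\mu\ne\nu$. Lemma \ref{l:compare} now gives the result.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{p:core}}]
(\textbf{If}) Let $p=\psi^E(\Gamma)$, with $\mu$ as in the preceding proof. Let $r$ be a capped allocation with caps $\gamma$ such that $r_i\sd_ip_i[|r_i|]$ for all $i$. Let $R_i$ be the set of $i$'s shares with $t\le\gamma_o$. It has length $|r_i|$, and $\mu$ gives it an assignment $s_i\le p_i$. Hence
\begin{equation}\label{sandwich}
r_i\ \sd_i\ p_i[|r_i|]\ \sd_i\ s_i.
\end{equation}
Build a schedule $\nu$ from the truthful completion of the plan $(0,r)$. In its first stage, line up $R_i$ from the best value of $\mu$ to the worst, and lay out $r_i$ along it from best to worst. By \eqref{sandwich}, $\nu(x)\succsim_i\mu(x)$ almost everywhere on $R_i$. Shares in later stages do not err. So $\lambda(E)=0$, and Lemma \ref{l:compare} gives $\mu=\nu$ almost everywhere. Thus $r_i=s_i$, and \eqref{sandwich} forces $r_i=p_i[|r_i|]$ for all $i$. So $r$ is not an objection.

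(\textbf{Only if}) Let $p$ admit no objection, and let $p^0,\dots,p^K$ be the run of $\psi^E$. We show by induction that $p_i\sd_ip^d_i$ for all $i$. This is trivial for $d=0$. If it holds for $d<K$, Lemma \ref{l:greedy} gives $p^{d+1}_i\sd_ip_i[|p^{d+1}_i|]$ for all $i$. Since $p^{d+1}$ is a capped allocation and is not an objection, these are equalities. This completes the induction. At $d=K$, Lemma \ref{l:greedy} gives $p\ge p^K$, so $p=p^K$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{p:mono}}]
We know that $\psi^E$ is sd-efficient. Let $\Gamma$ and $\Gamma'$ be as in Definition \ref{d:mono}. By (1), $\w=\w'\wedge\gamma$ with $\gamma_o=\max_i\w_{i,o}$. So the run in $\Gamma$ is a plan in $\Gamma'$. An object that remains in $\Gamma'$ either remains in $\Gamma$ or has an increased quota, so by (2) this plan has no error. By Proposition \ref{p:stable}, its truthful completion ends at $\psi^E(\Gamma')$. Hence $\psi^E(\Gamma')\ge\psi^E(\Gamma)$.

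Conversely, let $\psi$ satisfy both axioms. Let $p^0,\dots,p^K$ be the run of $\psi^E$ in $\Gamma$, with caps $\gamma^d$. Let $\Gamma^d$ have endowments $\w\wedge\gamma^d$. We show that $\psi(\Gamma^d)=p^d$, which is trivial for $d=0$.

Suppose this holds for $d<K$. An agent whose endowment of $o$ is larger in $\Gamma^{d+1}$ than in $\Gamma^d$ owns $\gamma^d_o$ in $\Gamma^d$, so (1) holds. Such an object remained at all earlier steps, so (2) holds. Thus $p=\psi(\Gamma^{d+1})$ satisfies $p_i\sd_ip^d_i$ for all $i$. As $|p_i|=|p^{d+1}_i|$, Lemma \ref{l:greedy} gives $p^{d+1}_i\sd_ip_i$ for all $i$. By sd-efficiency, $p=p^{d+1}$. Finally, $\Gamma^K=\Gamma$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{p:ic}}]
The run under the misreports is a complete plan of the true economy. Its error is $\eps=\sum_{i\in S}\eps_i$, where $\eps_i\le1$ is the part due to $i$. If $\eps=0$, then $p'=p$ by Proposition \ref{p:stable} and all claims hold. Assume $\eps>0$.

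Fix $i\in S$ and a twin $j\notin S$. Then $p_j=p_i$, and all twins of $i$ outside $S$ receive $p'_j$. By Proposition \ref{p:stable},
\begin{equation}\label{twin}
\max_{U\subseteq O}\Big|\sum_{o\in U}(p'_{j,o}-p_{i,o})\Big|\le\frac{C\eps}{k}.
\end{equation}
At every step of the run, $j$ receives as much as $i$, and receives $i$'s true favorite among the remaining objects.

(1) It follows that $F_i(p'_i,o)\le F_i(p'_j,o)\le F_i(p_i,o)+C\eps/k$, and $\eps\le|S|$.

(2) Choose $i$ with $\eps_i\ge\eps/|S|$. Since utilities lie in $[0,1]$, \eqref{twin} gives
\[
u_i\cdot p'_i\ \le\ u_i\cdot p'_j-g\eps_i\ \le\ u_i\cdot p_i+\Big(\frac Ck-\frac g{|S|}\Big)\eps\ <\ u_i\cdot p_i.
\]

(3) Let $d$ be the first step with positive error, and let $c$ be $i$'s true favorite at that step. The first $d-1$ steps have no error, so their truthful completion ends at $p$. They exhaust every object that $i$ prefers to $c$. So $p$ and $p'$ agree on those objects.

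Let $d'\ge d$ be the last step at which $c$ remains. Let $\eta>0$ be the amount of objects other than $c$ that $i$ receives in steps $d,\dots,d'$. Then $p'_{j,c}=p'_{i,c}+\eta$. The truthful completion of the first $d'$ steps has error $\eta$, and it allocates $c$ exactly as $p'$ does. Applying Proposition \ref{p:stable} to this plan gives $k\,|p'_{j,c}-p_{i,c}|\le C\eta$. Hence
\[
p'_{i,c}\le p_{i,c}+(C/k-1)\eta<p_{i,c}.\qedhere
\]
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{p:lower}}]
\textbf{The economy.} Let $L=m-3\ge2$ and $n=2^{L-2}$. The objects are $a,b,e,c_1,\dots,c_L$. For positive integers $n_1,\dots,n_L$ with $n_L=n$, put
\[
N_j=\sum_{h\ge j}n_h,\qquad\rho=\prod_{j<L}\Big(1+\frac{n_j}{N_j}\Big).
\]
Choosing $n_{L-1},\dots,n_1$ successively large makes $\rho$ arbitrarily close to $2^{L-1}=2n$. Assume $\rho>2n-1$. Let $w_j=4^{j-L}/N_1$ for $0\le j\le L$, and let $\beta>0$ be small. The agents are as follows, with unlisted preferences arbitrary.
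\begin{itemize}
\item For $1\le j\le L$, group $G_j$ has $n_j$ agents who each own $w_j$ of $a$. For $j<L$ they rank $c_j$ first and $b$ second. The members of $G_L$ share one ranking, which begins $c_L,e,a$.
\item For $1\le j\le L$, group $H_j$ has $n_j$ agents who each own $w_j$ of $b$. They rank $c_j$ first and $a$ second.
\item Each $c_j$ has two owners, each holding $n_jw_j/2$. One ranks $a$ first and the other ranks $b$ first.
\item One agent owns $\beta$ of $e$ and ranks $a$ first.
\end{itemize}
Fix $i\in G_L$. She has $n-1=2^{m-5}-1$ twins in $G_L$. Her misreport swaps $c_L$ and $e$.

\textbf{Two plans.} Let $t=0$ for the truthful report and $t=\beta$ for the misreport. Put $\Delta_1=t$ and $\Delta_{j+1}=(1+n_j/N_j)\Delta_j$, so that $\Delta_L=\rho t$. Define caps $x_j$ on $a$ and $y_j$ on $b$ by $x_0=t$, $y_0=t-t/N_1$, and, for $j\ge1$,
\[
x_j-y_j=\frac{\Delta_j}{N_j},\qquad x_j+y_j=\begin{cases}w_j&\text{if }j<L,\\ w_L+t/n&\text{if }j=L.\end{cases}
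\]
For small $\beta$, we have $0\le y_0\le x_0<w_0$ and $w_{j-1}<y_j\le x_j<w_j$ for $j\ge1$.

For $j=0,\dots,L$, define cumulative assignments at stage $j$ as follows.
\begin{itemize}
\item If $h\ge j$, each member of $G_h$ holds $x_j$ of $c_h$, and each member of $H_h$ holds $y_j$ of $c_h$. The exception is $i$, who holds $t$ of $e$ and $x_j-t$ of $c_L$.
\item If $h<j$, each member of $G_h$ holds $x_h$ of $c_h$ and $w_h-x_h$ of $b$. Each member of $H_h$ holds $y_h$ of $c_h$ and $w_h-y_h$ of $a$.
\item Each owner of $c_h$ contributes half of the amount of $c_h$ handed out, and holds that much of her favorite object. The owner of $e$ contributes $t$ and holds $t$ of $a$.
\end{itemize}
Every agent holds as much as she contributes. Contributions of $e$ and of each $c_h$ equal the amounts handed out. So it suffices to check that the difference between $a$ and $b$ is the same in contributions as in holdings. At stage $0$, both differences are $t$. At stage $j\ge1$, the difference in contributions is $N_j(x_j-y_j)=\Delta_j$. The difference in holdings is
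\[
t+\sum_{1\le h<j}n_h(x_h-y_h)=t+\sum_{1\le h<j}(\Delta_{h+1}-\Delta_h)=\Delta_j.
\]
These are therefore capped allocations, and they increase with $j$. Preceded by the zero matrix, they form a plan.

Object $c_h$ is exhausted exactly at the end of stage $h$, while $a$ and $b$ remain throughout. If $t=\beta$, then $e$ is exhausted at the end of stage $0$. So each plan has no error under the corresponding reports. By Proposition \ref{p:stable}, their truthful completions under these reports end at the outcomes of $\psi^E$: say $p$ for $t=0$ and $p'$ for $t=\beta$.

(1) We have $p_{i,c_L}=w_L/2$, and
\[
p'_{i,c_L}=x_L-\beta=\frac{w_L}2+\Big(\frac{\rho+1}{2n}-1\Big)\beta>\frac{w_L}2.
\]
Also $p'_{i,e}=\beta\ge p_{i,e}$. By IR under her reported ranking, the rest of $p'_i$ consists of $a$. Hence $p'_i\succ^{sd}_ip_i$.

Now add any number of agents who own $w_L$ of $a$ and rank $a$ first, and let each hold $x_j$ of $a$ at stage $j$. This raises contributions and holdings of $a$ equally, so the argument is unchanged.

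(2) The run under the misreport has error at most $\beta$ in the true economy, since $i$ errs only when she receives $e$. For $h<L$, the holdings of $c_h$ by $G_h\cup H_h$ contribute at least $n_h(x_h-y_h)$ to $D(p,p')$, with caps evaluated at $t=\beta$. These terms sum to $(\rho-1)\beta$. Group $H_L$ loses $(\rho-1)\beta/2$ of $c_L$ in total, and $G_L$ gains that amount. So $D(p,p')\ge2(\rho-1)\beta$. As $\rho\to2^{L-1}$, the coefficient tends to $2^{m-3}-2$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{p:ptm}}]
\textbf{The share market.} We use $2m+T$ nodes. Let $\theta(i)$ be the priority type of $i$. Unlisted parts of rankings are arbitrary.
\begin{itemize}
\item Each type $\theta$ is a node with shares $(i,t)$, where $\theta(i)=\theta$ and $0<t\le1$. Its initial segments are the sets $\{t\le h\}$. Share $(i,t)$ ranks the objects first, according to $\succ_i$, and $\theta$ next.
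\item Each object $o$ is a node with shares $(0,q_o]$ and initial segments $(0,h]$. These shares rank an auxiliary node $\hat o$ first and $o$ second.
\item Node $\hat o$ has shares $(i,o,t)$, where $i\in I$ and $0<t\le1$. For a priority class $J$ of $o$ and $h\in[0,1]$, the initial segment $(J,h)$ consists of all shares of agents in higher classes, together with the shares with $i\in J$ and $t\le h$. Share $(i,o,t)$ ranks $\theta(i)$ first and $\hat o$ second.
\end{itemize}

\textbf{From plans to schedules.} Take a complete priority plan. By \eqref{credit} and induction, agents of the same type have assignments of equal size at each stage. At stage $d$, enlarge the cut as follows.

Add the shares $(i,t)$ with $|r^{d-1}_i|<t\le|r^d_i|$, and lay out $r^d_i-r^{d-1}_i$ along them from best to worst. Add the next $x^d_o$ of the shares of $o$, and assign them to $\hat o$.

If $x^d_o>0$, let $J$ be the priority class containing $I_o(r^{d-1})$. The members of $I_o(r^{d-1})$ are tied at $o$ and have always been unsatisfied. So they have been credited the same amount $h$ of $o$ so far. The current segment of $\hat o$ is $(J,h)$, or else $h=0$ and the current segment is contained in $(J,0)$. Extend it to
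\[
\big(J,\ h+x^d_o/|I_o(r^{d-1})|\big).
\]
The new level is at most one, because no agent is credited more than she receives. Assign the new shares of each $i\in I_o(r^{d-1})$ to $\theta(i)$. All other new shares of $\hat o$ belong to agents who are already satisfied. Assign these to $\hat o$.

At each node, the length of the new shares equals the length newly assigned to the node. At $o$, both are $x^d_o$. At $\hat o$, both are $x^d_o$ plus the length of the shares that $\hat o$ assigns to itself. At $\theta$, the equality is \eqref{credit} summed over the type. So \eqref{balance} holds. No share of $o$ or $\hat o$ errs, because the type node of a satisfied agent is not open. The length of the erring shares $(i,t)$ is the error of the plan.

Finish with three stages. They add all unused shares of the type nodes, then of the nodes $\hat o$, and then of the nodes $o$, assigning each share to its own node. None of these shares errs. For the first of these stages, this is because unused type shares exist only if the plan exhausts all objects. For the other two, the only preferred node has just been exhausted.

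Let $p^*$ be the outcome of PTM and $\mu$ the schedule of its run. No share errs in $\mu$. Agents receive objects in descending order, so $\mu$ lays out $p^*_i$ from best to worst along the shares $(i,t)$, followed by $\theta(i)$.

(2) Apply Lemma \ref{l:compare} as in the proof of Proposition \ref{p:stable}.

(1) Suppose there is an objection to $p^*$. Truncate it at the first stage $K$ with a strict relation. Then $r^d_i=p^*_i[|r^d_i|]$ for all $i$ and $d<K$, and
\[
r^K_i-r^{K-1}_i\ \sd_i\ p^*_i[|r^K_i|]-p^*_i[|r^{K-1}_i|].
\]
Let $\nu$ be the schedule of its truthful completion. Both schedules lay out objects from best to worst within each of these stages. So $\nu(i,t)$ is at least as good as $\mu(i,t)$ for almost all $t\le|r^K_i|$. No other share errs in $\nu$. Lemma \ref{l:compare} gives $\mu=\nu$ almost everywhere. Hence $r^K_i=p^*_i[|r^K_i|]$ for all $i$, a contradiction.

Conversely, let $p$ admit no objection, and let $p^0,\dots,p^K$ be the run of PTM. Suppose $p_i\sd_ip^d_i$ for all $i$, with $d<K$. By Lemma \ref{l:greedy}, the plan $p^0,\dots,p^{d+1}$ satisfies all the weak relations required of an objection. They must be equalities, so $p_i\sd_ip^{d+1}_i$ for all $i$. By induction and Lemma \ref{l:greedy}, $p\ge p^K$. Since $p^K$ satisfies all agents or exhausts all objects, $p=p^K$.

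(3) The proof of Proposition \ref{p:ic} uses only the stability bound, truthful completions, and the fact that twins receive equal amounts at each step. All three hold here.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{p:ptmaxiom}}]
\textbf{PTM satisfies the axioms.} If an allocation $p$ weakly dominates the outcome $p^K$ for all agents, Lemma \ref{l:greedy} gives $p\ge p^K$, and hence $p=p^K$. So PTM is sd-efficient.

Let $q,q',p,s$ satisfy conditions (1) and (2) of the lower bound. By (1), the run at $q$ is a priority plan with no error at $q'$. By Proposition \ref{p:ptm}(2), its truthful completion ends at the outcome for $q'$. If all agents are satisfied at $p$, then $s=0$ and we are done. Otherwise $p$ exhausts $q$, and the residual supply is $q'-q$.

We claim that, throughout the completion, each remaining object $o$ is credited to $I_o(p)$. Suppose this has held up to some step. Then each $i$ has been credited at most $s_{i,o}$ of each $o$ during the completion, and strictly less if $o$ remains and $i\in I_o(p)$. In the latter case her assignment has size less than $|p_i|+|s_i|\le1$. So every member of $I_o(p)$ is still unsatisfied, and the claim holds at the next step.

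The completion therefore exhausts all objects, and credits $s_{i,o}$ of each $o$ to $i$. Fix $i$ and $o$. Until all objects weakly preferred to $o$ are exhausted, $i$ receives only such objects. By then she has been credited at least $F_i(s_i,o)$. So her additional assignment weakly dominates $s_i$, as required.

\textbf{Uniqueness.} Let $\psi$ satisfy both axioms. Let $p^0,\dots,p^K$ be the run of PTM at $q$, and let $q^d\le q$ be the vector of column sums of $p^d$. We show that $\psi(q^d)=p^d$, which is trivial for $d=0$.

Suppose this holds for $d<K$, and consider the expansion from $q^d$ to $q^{d+1}$. Condition (1) holds because the added objects remained at all earlier steps. By \eqref{credit}, $|p^d_i|+|s_i|=|p^{d+1}_i|\le1$, so (2) holds. Thus $p=\psi(q^{d+1})$ satisfies $p_i\sd_ip^d_i+s_i$ for all $i$. In particular $|p_i|\ge|p^{d+1}_i|$, and total supply forces equality. Lemma \ref{l:greedy} gives $p^{d+1}_i\sd_ip_i$ for all $i$. By sd-efficiency, $p=p^{d+1}$.

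If $q^K=q$, we are done. Otherwise all agents are satisfied at $p^K$, and the objects with $q_o>q^K_o$ remained at every step. The lower bound applies to the expansion from $q^K$ to $q$, with $s=0$. It gives $\psi_i(q)\sd_ip^K_i$ for all $i$. Since $p^K$ is sd-efficient at $q$, $\psi(q)=p^K$.
\end{proof}

\end{document}
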